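# On the Price of Trading Rank for Depth in RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order RNNs (2RNNs) track state through multiplications inside their recurrence, and the CP rank of a layer counts these multiplications. We determine whether, and at what cost, a stack of low-rank layers can replace one layer of high rank. Depth can replace rank completely: every linear 2RNN is computed exactly by a deep network of rank one. The cost is governed by the exponent $\omega$ of matrix multiplication. The universal 2RNN with $n$ states needs one layer at rank $n^2$, while at every rank $R\le(1-\delta)n^2$ its minimal depth is $n^{\omega+o(1)}/R$. The lower bound holds for arbitrary hidden sizes, smooth activations, skip connections and readouts. A recurrent network that tracks a dense linear recurrence either feeds about $n^2$ numbers per token into a single feedback loop, or performs $\Omega(n^\omega)$ nonlinear operations per token. In particular, giving up one percent of the rank is possible at depth $n^{o(1)}$ if and only if $\omega=2$.

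| Transitions | Rank per layer | Multiplications per token |
|---|---|---|
| dense | $n^2$ | $n^2$, in one layer |
| dense | $1\le R\le(1-\delta)n^2$ | $n^{\omega+o(1)}$, necessary and sufficient |
| triangular | $1$ | $n(n+1)/2$, as at full rank |

*Table 1: Overview of the cost of replacing rank by depth.*

## 1 Introduction

A recurrent network can multiply in two places: inside a feedback loop, or on the way from one layer to the next. Current architectures keep their loops small, with diagonal or low-rank transitions, and rely on depth for the rest. How much is lost by this choice?

Lizaire et al. (2026) studied how depth interacts with multiplicative recurrence. For purely bilinear networks parameterized by a CP decomposition, they showed that expressivity grows strictly with the depth, and also with the rank as long as it stays below the hidden size. They concluded that the two can be tuned independently. Their comparisons leave open whether one resource can be *exchanged* for the other, and at what rate.

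We answer this question for the recurrence $h_t=X_th_{t-1}$, whose inputs are arbitrary $n\times n$ matrices. It has CP rank $n^2$ and contains every linear 2RNN with fewer than $n$ states. One might expect that $n^2/R$ layers of rank $R$ suffice, since they have as many multiplications as the original layer. But information only travels upward through a stack, so several layers cannot share one feedback loop.

A known way to relieve a loop is to multiply consecutive transition matrices before they enter it. We prove that this is essentially the only way: every network with smaller loops, however it represents its state, contains an algorithm for matrix multiplication.

Our contributions are the following:

- Every linear 2RNN is computed exactly and without delay by a deep network of rank one. At rank $R\le n^2$, depth $n^{\omega+o(1)}/R$ suffices (Theorem 1).
- A recurrent network whose loops have load $\rho$ needs $\frac1{576}(n^2-2n-\rho)\,n^{\omega-2}$ nonlinear operations per token to track the dense recurrence (Theorem 2). This holds for any depth, hidden size and smooth activations.
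- These bounds determine the rank–depth tradeoff up to a factor $n^{o(1)}$ at every rank up to $(1-\delta)n^2$ (Theorem 3). For triangular transitions the exchange is free (Proposition 1).

**Related work.** The role of rank in a single layer was analyzed by Lizaire et al. (2024). The cubic cost of scanning dense transitions is a standard reason for restricting them (Martin and Cundy, 2018), and current models use diagonal or low-rank forms (Gu and Dao, 2023; Yang et al., 2024). Known limits on such stacks concern complexity classes (Merrill et al., 2024, 2026), solvability of Lie algebras (Heo et al., 2026), or memory at finite precision (Zubić et al., 2026). They do not address the number of operations needed once simulation is possible.

The closest earlier result is due to Snir (1991). He showed that *monotone* circuits for a chain of $T$ matrix–vector products grow from order $n^2T$ to order $n^3T$ when their depth is reduced to $o(T)$. Without monotonicity, Hyafil and Kung (1977) proved a constant-factor overhead for scalar recurrences. We limit feedback instead of circuit depth, and we allow cancellations and arbitrary smooth operations. To our knowledge, no lower bound in terms of $\omega$ was known in this setting.

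Our construction builds on look-ahead computation (Kogge and Stone, 1973; Parhi and Messerschmitt, 1989) and the two-sweep scan (Blelloch, 1990). The lower bound uses summaries of time intervals, as do Zubić et al. (2026), and differential rank arguments in the style of Abelson (1980). It also uses tools of Flanders (1962), Schönhage (1981), and Baur and Strassen (1983). The step that locates a simple group in one layer is an infinitesimal analogue of the prime lemma of Krohn and Rhodes (1965).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The $k$-th derivative $D^kf$ at a point is viewed as a $k$-linear map.

The *rank* of a trilinear form is the least number of products of three linear forms that sum to it. Rank is subadditive, submultiplicative under tensor products, and does not increase under linear substitutions.

Let $\mu_n$ be the rank of $\operatorname{tr}(XYZ)$ on real $n\times n$ matrices, which is the number of bilinear products needed to multiply two matrices. The exponent $\omega\in[2,3]$ is defined by $\mu_n=n^{\omega+o(1)}$. It satisfies $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026).

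We use the following case of Schönhage's asymptotic sum inequality (Schönhage, 1981; Bürgisser et al., 1997, Chapter 15). For independent $q\times q$ matrices of variables,

$$\operatorname{rank}\Big(\sum_{j=1}^k\operatorname{tr}(X_jY_jZ_j)\Big)\ \ge\ k\,q^\omega. \tag{1}$$

**Models.** We first define the networks and the target.

**Definition 1 (Linear CPRNN).** A linear CPRNN of depth $L$ and rank $R$ has fixed initial states and computes

$$s_t^{(l)}=\mathbf C^{(l)}\Big(\mathbf A^{(l)\top}s_{t-1}^{(l)}\odot\mathbf B^{(l)\top}s_t^{(l-1)}\Big)+\mathbf V^{(l)}s_{t-1}^{(l)}+\mathbf U^{(l)}s_t^{(l-1)}+\mathbf b^{(l)},\qquad l\in[L].$$

Here $s_t^{(0)}$ is the input, $\odot$ is the entrywise product, and $\mathbf A^{(l)},\mathbf B^{(l)},\mathbf C^{(l)}$ have $R$ columns. The output is a linear function of $s_t^{(L)}$.

**Definition 2 (Dense 2RNN).** The dense 2RNN reads matrices $X_t\in\mathbb R^{n\times n}$ and computes $h_t=X_th_{t-1}$ from a fixed $h_0\ne0$.

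The choice of $h_0$ is immaterial, by a change of basis. Appending a constant coordinate turns any linear 2RNN with $n-1$ states into the dense one, with $X_t$ an affine function of the input.

The lower bound applies to a much larger class of networks.

**Definition 3 (Recurrent circuit).** A *unit* is a $C^\infty$ function on an open subset of $\mathbb R^2$, such as a product, a quotient, or $\tanh$ of one argument. A *circuit* is a finite acyclic program whose nodes are inputs, affine combinations of earlier nodes, or units applied to earlier nodes.

A *recurrent circuit* has $L$ layers with fixed initial states. Layer $l$ uses a circuit to compute $s_t^{(l)}$ from $s_{t-1}^{(l)}$ and $z_t^{(l)}=(X_t,s_t^{(1)},\dots,s_t^{(l-1)})$. The *work* $W$ is the total number of units per time step. The *size* $N$ is the total dimension of the states.

A node of layer $l$ is *recurrent* if it depends on $s_{t-1}^{(l)}$. The network has *load* $\rho$ if each layer is of one of two types:

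1. Every recurrent unit multiplies a node by one of at most $\rho$ non-recurrent nodes, called *gates*.
2. There are at most $\rho/2$ recurrent units, of any kind.

The circuits may vary with $t$, provided that the types and these bounds remain the same.

A linear CPRNN has load $R$ and work $LR$. Parallel heads can be listed as separate layers, so the load is that of a single head. A diagonal state space model thus has load $1$ at any width, and DeltaNet with head dimension $d$ has load $O(d)$.

**Definition 4 (Tracking).** A recurrent circuit *tracks* the dense 2RNN at length $T$ if there is a nonempty open set of inputs $(X_1,\dots,X_T)$ on which it is defined, and on which its states at time $T$ determine the line $\mathbb Rh_T$.

This requirement is weak, since it allows any readout. It is met by a network that outputs $h_t$, even with a delay. It is also met by a network that only outputs the sign of the first coordinate of $h_t$ on all inputs, because one more token can separate two states that are not proportional.

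## 3 Theoretical Results

**Definition 5.** $L^*(n,R)$ is the least depth of a linear CPRNN of rank $R$, of any hidden size, that outputs $h_t$ at every time $t$ for all input sequences.

Clearly $L^*(n,R)=1$ for $R\ge n^2$. Below this rank, it is not even obvious that $L^*(n,R)$ is finite.

### 3.1 Role of Depth in CPRNNs: Replacing Rank

**Theorem 1.** *For $1\le R\le n^2$, we have $L^*(n,R)=O(\mu_n\log n\,/R)$, and this depth is achieved with hidden size polynomial in $n$. In particular, every linear 2RNN is computed exactly by a linear CPRNN of rank one.*

**Sketch of proof.** The lower layers multiply the transitions over windows of length $K=\mathrm{poly}(n)$. One layer with a single multiplier then applies each window product to the state, one entry at a time. Its weights cannot change with time, so we schedule the entries at times whose pairwise differences are all distinct. A fixed delay line then routes every operand correctly. The upper layers fill in the intermediate states. See Appendix A.2.

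This is consistent with Theorem 4 of Lizaire et al. (2026), which excludes first-order terms and fixes the hidden size. Once linear memory is available, rank no longer limits *which* 2RNNs a deep network can compute. It only affects the cost.

### 3.2 Role of Feedback: Small Loops Force Matrix Multiplication

The construction above spends $n^{\omega+o(1)}$ multiplications per token instead of $n^2$. Our main result shows that no architecture with small loops avoids this.

**Theorem 2.** *Consider a recurrent circuit of depth $L$, size $N$, work $W$ and load $\rho$ that tracks the dense 2RNN at length $T$. Let $b_0=N+3n^4$.*

*(a) If $T\ge(2n^2)^Lb_0$, then*

$$W\ \ge\ \tfrac1{576}\,\big(n^2-2n-\rho\big)\,n^{\omega-2}.$$

*(b) If $T\ge(L+1)b_0$, then*

$$W\ \ge\ \tfrac1{576}\,\big(n^2/2-2n-\rho\big)\,n^{\omega-2}.$$

Part (a) applies to every network that works on all lengths. Part (b) shows that the phenomenon already appears at polynomial length.

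**Sketch of proof.** The effect of a time interval on a layer is determined by a summary of about $\rho$ numbers per token, which can be computed with work $W$ per token. We first show that some summary constrains the product of the transitions over its interval in many directions, and not only its action on the current state. Otherwise, uncertainty about the state would survive from each layer to the next.

We then differentiate this constraint three times. The summary contributes a trilinear form of rank $O(W)$ per token. The matrix product contributes a direct sum of matrix multiplications, restricted to the input perturbations that the summary ignores. In case (a) these have about $n^2-\rho$ dimensions per token, and each dimension forces rank $\Omega(n^{\omega-2})$. See Appendix A.3.

ReLU activations are covered, and need not be counted in $W$ or $\rho$. Indeed, treat them in the order in which they are evaluated. On a smaller open set of inputs, each argument is positive, negative or identically zero, so each ReLU can be replaced by a linear map.

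The factor two between the types of layers in Definition 3 is necessary. For even $n$, the identity of Winograd (1968),

$$(Xh)_i=\sum_{j\le n/2}\Big[(X_{i,2j-1}+h_{2j})(X_{i,2j}+h_{2j-1})-X_{i,2j-1}X_{i,2j}-h_{2j-1}h_{2j}\Big],$$

uses $(n^2+n)/2$ recurrent units and work $O(n^2)$. So the threshold in part (a) is asymptotically sharp for both types.

### 3.3 Rank and Depth: The Exchange Rate

**Theorem 3.** *Fix $\delta\in(0,1)$. Uniformly over $1\le R\le(1-\delta)n^2$,*

$$L^*(n,R)=\frac{n^{\omega+o(1)}}{R}.$$

*Consequently, $L^*(n,\lfloor0.99\,n^2\rfloor)=n^{o(1)}$ if and only if $\omega=2$.*

*Proof.* Theorem 1 gives the upper bound. Theorem 2(a), with $\rho=R$ and $W=LR$, gives $LR\ge(\delta n^2-2n)n^{\omega-2}/576$. ∎

All of the overhead is paid for the first constant fraction of the rank that is removed. From there down to rank one, only the product $LR$ matters, up to a factor $n^{o(1)}$. The overhead comes from feedback among the coordinates of the state, and not from the number of inputs.

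**Proposition 1.** *When the $X_t$ are restricted to be upper triangular, the recurrence has CP rank $n(n+1)/2$ and is computed by a linear CPRNN of rank one and depth $n(n+1)/2$.*

The proof is in Appendix A.4.

## 4 Conclusion

Depth can replace all but one multiplication per layer of a 2RNN, and in the worst case each multiplication removed from the loop costs $n^{\omega-2+o(1)}$ others. Within the class of recurrent circuits, different activations, wider states and skip connections do not lower this price.

Our results are an equivalence with matrix multiplication. They give a polynomial gap over $n^2$ exactly when $\omega>2$, and we do not prove that inequality. They concern real inputs and exact arithmetic, and they count only nonlinear operations. The tradeoff at ranks $(1-o(1))n^2$ remains open, as do its analogues at finite precision and the effect of these constraints on training.

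# Supplementary Materials

## A Proofs of Theoretical Results

### A.1 Preliminaries for Proofs

The first lemma is the argument of Baur and Strassen, adapted to smooth units.

**Lemma 1.** *Let $g$ be computed near a point by a circuit with $S$ units. At that point:*

*(i) There are $4S$ products $a(\xi)a'(\eta)$ of linear forms whose span contains $D^2g_i(\xi,\eta)$ for every component $g_i$.*

*(ii) If $f$ is a linear combination of components of $g$, then $D^3f$ has rank at most $8S$.*

*Proof.* (i) The second derivative of a unit $\sigma(p_1,p_2)$ is a linear combination of $D^2p_1$, $D^2p_2$ and the four forms $Dp_i(\xi)Dp_{i'}(\eta)$. The claim follows by induction along the circuit.

(ii) Backpropagation computes $\nabla f$ by adding, for each unit $\sigma(p_1,p_2)$, the units $\partial_1\sigma(p_1,p_2)$ and $\partial_2\sigma(p_1,p_2)$, together with two products. In the induction of (i), the two derivative units contribute the same four forms as $\sigma$. Each product $pp'$ contributes only $Dp(\xi)Dp'(\eta)$ and $Dp'(\xi)Dp(\eta)$. Hence all the forms $D^2(\partial_jf)$ lie in the span of $8S$ products. Now use

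$$D^3f(\xi,\eta,\zeta)=\sum_j\zeta_j\,D^2(\partial_jf)(\xi,\eta).\qquad∎$$

The second lemma is a version of Schönhage's theorem on partial matrix multiplication for arbitrary subspaces.

**Lemma 2.** *Let $\mathcal M$ be a subspace of $(\mathbb R^{q\times q})^k$. Restrict the form $\sum_{j=1}^k\operatorname{tr}(M_jY_jZ_j)$ to $(M_j)_j\in\mathcal M$, leaving the $Y_j$ and $Z_j$ free. The restricted form has rank at least $q^{\omega-2}\dim\mathcal M$.*

*Proof.* Let $\tau$ be this rank, and let $\alpha=\dim\mathcal M/(kq^2)$. We may assume $\alpha>0$.

Let $\Gamma$ be the finite orthogonal group generated by permutations of the $k$ summands and by multiplying any one $M_j$, on either side, by a signed permutation matrix. Each $\pi\in\Gamma$ can be compensated by an invertible substitution in $Y$ and $Z$. So the restriction to $\pi\mathcal M$ also has rank $\tau$.

Let $\Pi_\pi$ be the orthogonal projector onto $\pi\mathcal M$. Its average over $\Gamma$ commutes with $\Gamma$. This average is diagonal, because any two coordinates are separated by a sign change in $\Gamma$. It is scalar, because $\Gamma$ permutes the coordinates transitively. Taking traces shows that it equals $\alpha\,\mathrm{Id}$.

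Now let $\mathcal V$ be a subspace of codimension $c$, and let $\Pi'$ project onto $\mathcal V^\perp$. Some $\pi$ satisfies $\operatorname{tr}(\Pi'\Pi_\pi\Pi')\ge\alpha c$. The eigenvalues of this operator lie in $[0,1]$, so $\dim\Pi'(\pi\mathcal M)\ge\alpha c$. Thus $\mathcal V+\pi\mathcal M$ has codimension at most $(1-\alpha)c$.

By iteration, at most $\alpha^{-1}(1+\ln(kq^2))$ translates of $\mathcal M$ span the whole space. Decomposing $(M_j)_j$ linearly along these translates and applying (1), we obtain

$$\alpha kq^\omega\le(1+\ln(kq^2))\,\tau.$$

The $p$-th tensor power of the restricted form is of the same kind, with parameters $k^p,q^p,\alpha^p$ and rank at most $\tau^p$. Therefore $(\alpha kq^\omega)^p\le(1+p\ln(kq^2))\tau^p$. Taking $p$-th roots and letting $p\to\infty$ gives $\tau\ge\alpha kq^\omega=q^{\omega-2}\dim\mathcal M$. ∎

### A.2 Proof of Theorem 1

Set $X_t=\mathrm{Id}$ and $h_t=h_0$ for $t\le0$. Every signal below is then defined on all of $\mathbb Z$. Its values at times $t\le0$ do not depend on the input, so they can be stored in initial states.

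Using $\mathbf U$ and $\mathbf V$, a layer can copy its input signals, store their past values and its own in shift registers, and run a periodic clock. Each of its $R$ products multiplies a linear combination of current input signals by a linear combination of stored past values and the clock. So a bilinear map of rank $r$ between current and past signals takes $\lceil r/R\rceil$ layers, each adding its terms to a running sum.

**The schedule.** Introduce $\nu=n+n^2$ *slots*: first the indices $j\in[n]$, then the pairs $(i,j)\in[n]^2$. Assign to the $p$-th slot the time $\theta(p)=p+2\nu p^2$.

For $p\ne p'$, the difference

$$\theta(p)-\theta(p')=(p-p')\big(1+2\nu(p+p')\big)$$

determines $p-p'$ by reduction modulo $2\nu$, and then determines $p+p'$. Let $K=2^J$ be the least power of two above $6\nu^3$. Since $0<\theta(p)<K/2$, these differences are nonzero and pairwise distinct modulo $K$. Note that $J=O(\log n)$.

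**Window products.** Compute $P^0_t=X_t$ and

$$P_t^{a+1}=P_t^a\,P^a_{t-2^a},\qquad 0\le a<J.$$

Then $h_t=P_t^ah_{t-2^a}$ for each $a$. Let $\chi_t$ be the clock equal to $1$ when $K\mid t$ and to $0$ otherwise. Compute $\tilde P_t=\chi_tP_t^J$, and then the scalar signal

$$\gamma_t=\sum_j\chi_{t-\theta(j)}+\sum_{i,j}\big(\tilde P_{t-\theta(i,j)}\big)_{ij}.$$

**The loop.** Define a scalar signal $y$ as follows. For each multiple $t$ of $K$, put

$$y_{t+\theta(j)}=(h_{t-K})_j,\qquad y_{t+\theta(i,j)}=(P_t^J)_{ij}\,(h_{t-K})_j,$$

and let $y$ vanish at all other times. For $K\mid t$, we have

$$\sum_jy_{t-K+\theta(i,j)}=(h_{t-K})_i. \tag{2}$$

Let $\Delta\subset[K-1]$ consist of the delays $\theta(i,j)-\theta(j)$ and $K+\theta(i)-\theta(i,j)$, for $i,j\in[n]$. We claim that at all times $u$,

$$y_u=\gamma_u\sum_{d\in\Delta}y_{u-d}. \tag{3}$$

If $u$ is not congruent to a slot time, both sides vanish. Otherwise write $u=t+\theta(p)$ with $K\mid t$. The term $y_{u-d}$ can be nonzero only if $d\equiv\theta(p)-\theta(p')$ modulo $K$ for some slot $p'$. Since the differences are distinct, $(p,p')$ must be the pair of slots that defines $d$.

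- If $p=(i,j)$, the sum is $y_{t+\theta(j)}$ and $\gamma_u=(P_t^J)_{ij}$.
- If $p=i$, the sum is the left side of (2) and $\gamma_u=1$.

This proves (3). A single layer of rank one therefore computes $y$.

**Filling in the states.** For every $t$, let $v_t$ be the vector whose $i$-th coordinate is the left side of (2). It is a linear function of past values of $y$. Compute

$$H_t^J=\tilde P_tv_t,\qquad H_t^a=H_t^{a+1}+P_t^a\,H_{t-2^a}^{a+1}\quad(a=J-1,\dots,0).$$

By downward induction, $H_t^a$ equals $h_t$ when $2^a\mid t$ and vanishes otherwise. Hence $H_t^0=h_t$.

The total depth is at most

$$J\lceil\mu_n/R\rceil+(J+2)\lceil n^2/R\rceil+2.$$

This is $O(\mu_n\log n/R)$, since $R\le n^2\le\mu_n$. Each layer stores polynomially many signals for at most $K=O(n^6)$ steps. For a general linear 2RNN, one extra layer computes $X_t$ from the input. ∎

### A.3 Proof of Theorem 2

For a time interval $I$, let $P_I$ be the product of the $X_t$ with $t\in I$, later factors on the left. The *entry* and *exit* states of $I$ are the states just before $I$ and at its last step.

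#### A.3.1 Summaries of an interval

**Lemma 3.** *For each interval $I$ and layer $l$, there is a map $g_I^l$ with at most $\rho|I|+N$ components that has the following properties.*

*(S1) It is computed with at most $W|I|$ units from the inputs on $I$ and the entry states of layers $1,\dots,l-1$.*

*(S2) Two input sequences that agree outside $I$ and have the same value of $g_I^l$ produce the same states in layers $1,\dots,l$ from the last step of $I$ onward.*

*Proof.* The map consists of the exit states of layers $1,\dots,l-1$, together with the following data on layer $l$.

Suppose that layer $l$ has type 1. Its exit state is an affine function of its entry state, and the linear part depends only on the gates. We include all gate values on $I$, and the exit state obtained by running the layer from entry state zero.

Suppose that it has type 2, and unroll it over $I$. Each argument of a recurrent unit, and each coordinate of the exit state, is a sum of two terms. The first is affine in the entry state of the layer and the outputs of its earlier recurrent units. The second is linear in the $z_t^{(l)}$ and the outputs of its non-recurrent units. We include all the second terms. Together with the entry state, they allow the recurrent units to be evaluated in order.

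In both cases (S1) holds, and the data determine the exit state of layer $l$ from its entry state. This gives (S2). ∎

Let $E_I^l$ denote the exit states of layers $1,\dots,l$, and let $g_I^0$ and $E_I^0$ be constant maps. Put $\bar P_I=P_I/|\det P_I|^{1/n}$. For an input sequence $x$, write $x_{I^c}$ for its part outside $I$.

We shrink the open set of Definition 4 to a nonempty open set $\Omega$ with two properties. First, all the $X_t$ are invertible. Second, for every $I$, $l$ and $\phi\in\{g_I^l,E_I^l\}$, the maps

$$(x_{I^c},\phi),\qquad(x_{I^c},\phi,P_I),\qquad(x_{I^c},\phi,\bar P_I),\qquad(x_{I^c},\phi,h_T)$$

have constant rank. This is possible because there are finitely many maps, and a smooth map attains its maximal rank on an open set.

The *fiber* of $\phi$ through $x$ consists of the inputs in $\Omega$ that agree with $x$ outside $I$ and have the same value of $\phi$. It is a manifold. Its tangent vectors are the $\xi$ supported on $I$ with $D\phi(\xi)=0$. The ranks of $P_I$, $\bar P_I$ and $h_T$ on these fibers do not depend on the point. Define

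$$U_I^l(x)=\big\{P_I^{-1}DP_I(\xi):\ \xi\text{ tangent at }x\text{ to the fiber of }g_I^l\big\}.$$

For a space $U$ of matrices, let $U^\perp=\{\Lambda:\operatorname{tr}(\Lambda Y)=0\text{ for all }Y\in U\}$.

#### A.3.2 Some summary constrains the transition product

**Lemma 4.** *There are $x\in\Omega$, $l\in[L]$ and an interval $I$ with $|I|\ge b_0$ such that $U_I^l(x)^\perp$ contains a matrix of rank $n$ in case (a), and of rank at least $n/2$ in case (b).*

*Proof of (a).* If some such $U_I^l(x)$ consists of scalar matrices, then its annihilator contains the cyclic permutation matrix, which is invertible and traceless. Suppose instead that each of them contains a non-scalar matrix.

Call $I$ *$l$-free* if $\bar P_I$ has full rank $n^2-1$ on the fibers of $E_I^l$. We show by induction that every interval of length $(2n^2)^lb_0$ is $l$-free. This is clear for $l=0$.

For $l\ge1$, split $I$ into equal consecutive intervals $J_1,I_1,\dots,J_{n^2},I_{n^2}$, in time order. Each $J_j$ is $(l-1)$-free. Fix $x\in\Omega$. For each $j$, choose $\xi_j$ tangent to the fiber of $g_{I_j}^l$ such that

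$$Y_j=\bar P_{I_j}^{-1}D\bar P_{I_j}(\xi_j)\ne0.$$

Such a choice exists because $Y_j$ is the traceless part of $P_{I_j}^{-1}DP_{I_j}(\xi_j)$. By (S2), $\xi_j$ is also tangent to the fiber of $E_I^l$. Moreover,

$$\bar P_I^{-1}D\bar P_I(\xi_j)=Q_j^{-1}Y_jQ_j, \tag{4}$$

where $Q_j$ is the normalized product over the part of $I$ that precedes $I_j$.

Now move the inputs on $J_1$, then those on $J_2$, and so on, each time within the fiber of $E_{J_j}^{l-1}$. These moves change neither the inputs on any $I_i$ nor the states of layers $1,\dots,l-1$ entering it. By (S1), each $\xi_i$ remains tangent to its fiber and each $Y_i$ is unchanged.

The move on $J_j$ fixes $Q_1,\dots,Q_{j-1}$. Since $J_j$ is $(l-1)$-free, it lets $Q_j$ range over an open subset of $\{|\det|=1\}$. The conjugates of $Y_j$ by such an open set span $\mathfrak{sl}_n$. Indeed, a linear form that vanishes on them vanishes on a whole $\mathrm{SL}_n$-orbit by analyticity, and the conjugation action on $\mathfrak{sl}_n$ is irreducible.

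We can therefore choose each move so that (4) lies outside the span of the previous such matrices, until this span is $\mathfrak{sl}_n$. At the resulting point, $\bar P_I$ has full rank on the fiber of $E_I^l$. By constancy of rank, $I$ is $l$-free.

It follows that the last $(2n^2)^Lb_0$ steps form an $L$-free interval $I$. With all final states held fixed, $\bar P_I$ ranges over an open set, so the line $\mathbb Rh_T$ varies. This contradicts tracking.

*Proof of (b).* Suppose that all matrices in these annihilators have rank below $n/2$. Split the last $(L+1)b_0$ steps into consecutive intervals $I_0,\dots,I_L$ of length $b_0$. Let $v_l\ne0$ be the state of the dense 2RNN entering $I_l$, and put $U_l=U_{I_l}^l$. The rank of $h_T$ on the fibers of $g_{I_l}^l$ is

$$e_l=\dim(U_lv_l),$$

and it is constant on $\Omega$. We have $e_0=n$. We show by induction that $e_l>n/2$.

Fix $x$, and let $\Lambda_0\in U_l(x)^\perp$ have maximal rank $r<n/2$. We use an observation of Flanders. Every $\Lambda\in U_l(x)^\perp$ maps $\ker\Lambda_0$ into $\operatorname{im}\Lambda_0$, since otherwise $\Lambda_0+\varepsilon\Lambda$ would have larger rank for small $\varepsilon\ne0$. Consequently $wc^\top\in U_l(x)$ whenever $w\in\ker\Lambda_0$ and $c\perp\operatorname{im}\Lambda_0$. This gives

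$$\dim(U_l(x)v)\ge n-r\qquad\text{for all }v\notin\operatorname{im}\Lambda_0.$$

Move $x$ along the fiber of $g_{I_{l-1}}^{l-1}$. By (S1) and (S2), the space $U_l$ does not change. On this fiber, $h_T$ is a fixed invertible linear image of $v_l$, so $v_l$ has rank $e_{l-1}>r$. Hence $v_l\notin\operatorname{im}\Lambda_0$ at some point of the fiber. There we get $e_l\ge n-r>n/2$, which completes the induction.

Thus $e_L\ge2$. The line $\mathbb Rh_T$ varies along a fiber of $g_{I_L}^L$, on which all final states are constant by (S2). This contradicts tracking. ∎

#### A.3.3 Such a summary performs matrix multiplication

**Lemma 5.** *Let $P=X_b\cdots X_1$, and let $x$ be a point at which all the $X_t$ are invertible. Let $g$ have $m$ components and be computed near $x$ with $S$ units, and suppose that $(g,P)$ has constant rank near $x$. If a matrix $\Lambda$ of rank $r$ satisfies $\operatorname{tr}(\Lambda P^{-1}DP(\xi))=0$ for all $\xi\in\ker Dg$ at $x$, then*

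$$576\,S\ \ge\ n^{\omega-2}\big(bn(r-1)-m-3n^4\big).$$

*Proof.* Let $Q_t$ be the value of $X_t\cdots X_1$ at $x$, with $Q_0=\mathrm{Id}$. Substitute $Q_tX_tQ_{t-1}^{-1}$ for $X_t$. This costs no units and replaces $P$ by $Q_bP$. We may therefore assume that $x=(\mathrm{Id},\dots,\mathrm{Id})$, where $DP(\xi)=\sum_t\xi_t$. We bound the rank of restrictions of the form

$$\Theta(\xi,\eta,\zeta)=\operatorname{tr}\big(\Lambda\,D^3P(\xi,\eta,\zeta)\big).$$

**Step 1: an upper bound on the rank.** Put $G=(g,P)$. The hypothesis gives a vector $u$ with $\operatorname{tr}(\Lambda\,DP)=u\cdot Dg$ at $x$. By the constant rank theorem, a neighborhood of $x$ is mapped by $G$ onto a submanifold. The covector $(-u,\operatorname{tr}(\Lambda\,\cdot))$ is normal to it at $G(x)$. So there is a smooth function $\Psi$ with this differential at $G(x)$, such that $\Psi\circ G=0$ near $x$.

Differentiate this identity in directions $\xi,\eta,\zeta$ with $DG(\xi)=0$. All terms containing $DG(\xi)$ vanish, which leaves

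$$\Theta(\xi,\eta,\zeta)=u\cdot D^3g(\xi,\eta,\zeta)-D^2\Psi\big(D^2G(\xi,\eta),DG(\zeta)\big)-D^2\Psi\big(D^2G(\xi,\zeta),DG(\eta)\big).$$

Let $\kappa(\eta)$ be the linear form $Y\mapsto D^2\Psi((0,Y),DG(\eta))$ on $\mathbb R^{n\times n}$. The map $\kappa$ is linear, with values in a space of dimension $n^2$.

If $\kappa(\eta)=\kappa(\zeta)=0$, then $D^2G$ can be replaced by $(D^2g,0)$ in the last two terms. By Lemma 1, the three terms then have ranks at most $8S$, $4S$ and $4S$. Hence

$$\Theta\text{ has rank at most }16S\text{ on }\ker DG\times\ker\kappa\times\ker\kappa. \tag{5}$$

**Step 2: a direct sum inside $\Theta$.** Put $\Sigma_t=\xi_1+\dots+\xi_t$, with $\Sigma_0=0$, and

$$M_t(\xi)=\Lambda\Sigma_{t+1}-\Sigma_{t-1}\Lambda,\qquad t\in[b-1].$$

Let $\mathcal T$ be the set of odd elements, or the set of even elements, of $[b-1]$. The pairs $\{t,t+1\}$ with $t\in\mathcal T$ are disjoint. Given matrices $Y=(Y_t)_{t\in\mathcal T}$, define a direction $\eta(Y)$ by

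$$\eta_t=Y_t,\qquad\eta_{t+1}=-Y_t\qquad(t\in\mathcal T),$$

with all other components zero. We compute $\Theta(\xi,\eta(Y),\eta(Z))$ when $\Sigma_b=0$.

The third derivative of $P$ is a sum of time-ordered products, with one factor from each direction, taken at three distinct times. Suppose that the factors from $\eta(Y)$ and $\eta(Z)$ lie in different pairs. Then one of these pairs contains no other factor, and summing over its two positions gives zero.

If both lie in the pair $\{t,t+1\}$, they contribute $-C_t$, where $C_t=Y_tZ_t+Z_tY_t$. The factor from $\xi$ then lies after or before the pair. These two cases contribute $\Sigma_{t+1}C_t$ and $-C_t\Sigma_{t-1}$ respectively, since the components of $\xi$ after the pair sum to $-\Sigma_{t+1}$. Therefore

$$\Theta(\xi,\eta(Y),\eta(Z))=\sum_{t\in\mathcal T}\operatorname{tr}\big(M_t(\xi)\,(Y_tZ_t+Z_tY_t)\big). \tag{6}$$

**Step 3: meeting the constraints in (5).** The linear map $Y\mapsto\kappa(\eta(Y))$ has rank at most $n^2$. Its whole image is therefore attained by tuples supported on some set of at most $n^2$ indices of $\mathcal T$. Call these indices *spare*. Any choice of the non-spare $Y_t$ extends, linearly in that choice, to a tuple with $\kappa(\eta(Y))=0$.

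Choose spare indices for both parities, and set

$$\mathcal W=\{\xi\in\ker DG:\ M_t(\xi)=0\text{ for every spare }t\}.$$

This space has codimension at most $m+n^2+2n^4$, and $\Sigma_b=0$ on it. For $\xi\in\mathcal W$, the spare terms of (6) vanish. By (5), the form (6) has rank at most $16S$ as a function of $\xi\in\mathcal W$ and of unrestricted non-spare $Y_t,Z_t$.

**Step 4: a lower bound on the rank.** The partial sums $\Sigma_1,\dots,\Sigma_b$ are coordinates on the space of all $\xi$. Each $M_t$ equals $\Lambda\Sigma_{t+1}$ plus a function of earlier coordinates. So $\xi\mapsto(M_t)_t$ has rank at least $(b-1)nr$.

On $\mathcal W$, at least $(b-1)nr-m-n^2-2n^4$ entries of the $M_t$ are thus linearly independent forms. None of them has a spare index, and at most $(b-1)n$ are diagonal entries. Since $n(r-1)+n^2\le n^4$, the number of off-diagonal ones is at least

$$f=bn(r-1)-m-3n^4.$$

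We may assume $f>0$.

Let $q=\lfloor n/2\rfloor$. Choose the parity $\mathcal T$ and two disjoint sets $F,F'\subset[n]$ of size $q$ uniformly at random. A given off-diagonal entry of $M_t$ has $t\in\mathcal T$, row in $F'$ and column in $F$ with probability

$$\frac{q^2}{2n(n-1)}\ge\frac1{12}.$$

Fix a choice that captures at least $f/12$ of the independent entries.

Restrict each non-spare $Y_t$ to the block $F\times F$, and each non-spare $Z_t$ to the block $F\times F'$. Then $Z_tY_t=0$, and (6) becomes

$$\sum_{t\in\mathcal T\text{ non-spare}}\operatorname{tr}\big(M_t[F',F]\;Y_tZ_t\big),$$

a sum over $q\times q$ matrices. The tuple of blocks $M_t[F',F]$ ranges over a subspace of dimension at least $f/12$. Lemma 2 now gives

$$16S\ \ge\ q^{\omega-2}\,\frac f{12}\ \ge\ n^{\omega-2}\,\frac f{36},$$

because $q\ge n/3$ and $0\le\omega-2\le1$. ∎

#### A.3.4 Completing the proof

Take $x$, $l$, $I$ and a matrix $\Lambda$ of rank $r$ from Lemma 4, and put $b=|I|\ge N+3n^4$. Freeze the inputs outside $I$, so that the entry states become constants.

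By Lemma 3 and the choice of $\Omega$, the map $g_I^l$ satisfies the hypotheses of Lemma 5 with $S\le Wb$ and $m\le\rho b+N$. Dividing the conclusion by $b$ gives

$$576\,W\ \ge\ n^{\omega-2}\big(n(r-1)-\rho-1\big)\ \ge\ n^{\omega-2}\big(nr-2n-\rho\big).$$

Substituting $r=n$ proves (a), and substituting $r\ge n/2$ proves (b). ∎

### A.4 Proof of Proposition 1

The map $(X,h)\mapsto Xh$ depends on $n(n+1)/2$ linearly independent coordinates of $X$. Its CP rank is therefore at least $n(n+1)/2$, and the entrywise formula attains this value.

Now compute the coordinates of $h_t$ in the order $i=n,\dots,1$, using

$$(h_t)_i=(X_t)_{ii}\,(h_{t-1})_i+\sum_{j>i}(X_t)_{ij}\,(h_{t-1})_j.$$

For $j>i$, the signal $(h_t)_j$ is already available from lower layers. Each term of the sum thus takes one layer of rank one, as in Appendix A.2. One more layer of rank one performs the scalar recurrence for $(h_t)_i$. The total depth is $n(n+1)/2$. ∎
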